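# Convergence and failure of herded Gibbs sampling on incomplete graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Herded Gibbs sampling replaces the random draws of the Gibbs sampler with a deterministic recursion. It is known to converge on complete graphs and, generically, on graphs without edges. Its behavior on other graphs was left as an open problem by Chen et al. (2016). We determine, for binary variables, exactly which connected graphs and fixed scan orders give convergence for almost every model: the graph must be complete multipartite, and its parts must be scanned one after another. The error after $T$ sweeps is then $1/T$ up to logarithms. On every connected graph that is not complete multipartite, there is an open set of Ising models in which a variable equals one with probability above $1-\varepsilon$, yet does so in less than an $\varepsilon$ fraction of the samples in the long run, whatever the initialization. The proof builds on the sign patterns that appear in adversarial training of linear classifiers.

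## 1 Introduction & background

Let $G$ be a connected graph on $V=\{1,\dots,n\}$, with $n\ge2$, and let $N(i)$ be the set of neighbors of $i$. We study the following models and sampler.

**Target model.** For $x\in\{0,1\}^V$, let
$$\pi(x)\propto\exp\Big(\sum_C\theta_C\prod_{i\in C}x_i\Big).$$
Here $C$ ranges either over the vertices and edges of $G$ (Ising models) or over all its non-empty cliques (positive Markov random fields). Our results hold for both families. "Open" and "almost every" refer to the vector $\theta$.

**Sampler.** For each vertex $i$ and each $z\in\{0,1\}^{N(i)}$, let $p_{i,z}=\pi(x_i=1\mid x_{N(i)}=z)$ and keep a real weight $w_{i,z}$. To update $i$, read the current values $z$ of its neighbors and set
$$x_i\leftarrow\mathbf 1[w_{i,z}>0],\qquad w_{i,z}\leftarrow w_{i,z}+p_{i,z}-x_i. \tag{1}$$
We say that this weight is *used* and *outputs* $x_i$. A *sweep* updates $1,\dots,n$ in order. An initialization is any choice of starting configuration and weights. Let $P_T$ be the empirical distribution of the configurations at the ends of the first $T$ sweeps.

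Chen et al. (2016) introduced this algorithm. They proved that $P_T\to\pi$ on complete graphs, and on edgeless graphs under a rational independence condition. Their applications, however, use grids and chains. They remarked that some synthetic examples do not appear to converge, and posed convergence on sparsely connected graphs as an open problem.

**Contributions.** We resolve this problem at the level of graphs and scan orders. A graph is *complete multipartite* if its vertices split into parts such that two vertices are adjacent exactly when they lie in different parts. An *arc* is a set of vertices that are consecutive when $1,\dots,n$ are placed on a circle.

**Theorem.** *Exactly one of the following cases applies. In the first two, $s$ is the size of the largest part.*

1. *$G$ is complete multipartite and every part is an interval. Then $\|P_T-\pi\|_1=O((\log T)^{s+1}/T)$ for almost every model and every initialization.*
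2. *$G$ is complete multipartite, every part is an arc, and one part contains both $1$ and $n$. Then the same bound holds for the single-site marginals. However, on a non-empty open set of models, $P_T\not\to\pi$ for every initialization.*
3. *Neither description applies. Then there is a vertex $i$ such that, for every $\varepsilon>0$, all models in some non-empty open set satisfy*
$$\pi(x_i=1)>1-\varepsilon\quad\text{and}\quad\limsup_{T\to\infty}P_T(x_i=1)<\varepsilon\quad\text{for every initialization.}$$

*Moreover, $P_T\to\pi$ for every model and every initialization if and only if $G$ is complete.*

Restricted Boltzmann machines scanned layer by layer fall under case 1. A connected complete multipartite graph has a vertex of degree at least $n/2$. So every connected graph of smaller maximum degree falls under case 3, whatever the scan.

Our starting point is an observation of Hayes (2020). For a linear classifier with linear loss, adversarial training with budget $\epsilon$ larger than the mean $\mu$ follows the averaged recursion $\vartheta\leftarrow\vartheta+\eta(\mu-\epsilon\operatorname{sign}\vartheta)$. Hayes showed that the iterates keep crossing zero, but that their signs obey rigid rules: eventually a negative value is always followed by a positive one. Away from ties, this is recursion (1), with $w=\vartheta/(2\eta\epsilon)$ and $p=(1+\mu/\epsilon)/2$. We apply rules of this kind to several interacting weights. Their rare outputs are evenly spaced, and can be driven into a schedule in which they almost never coincide.

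## 2 Further background

Recursion (1) is the scalar case of herding (Welling, 2009), where persistent overshooting of the origin is used to match moments. Bach et al. (2012) observed that rational relations can spoil the joint distribution of independent variables. Such failures occupy a null set of parameters, whereas ours fill open sets. On complete graphs, herded Gibbs is a version of the rotor walks of Holroyd and Propp (2010), as Chen et al. (2016) point out.

The closest later work we know of is by Yamashita and Suzuki (2019). They decompose the error of samplers of this type and study, theoretically and numerically, the asymptotic bias caused by sharing a weight between configurations. We have not consulted their full text. The suggestion that herded Gibbs can be biased is therefore not new. To our knowledge, the classification and the proof of nearly maximal bias from every initialization are.

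Wolf and Baum (2021) adapt herded Gibbs to continuous densities. Suzuki (2015) proves generic consistency of a different deterministic sampler with two variables.

## 3 Herded Gibbs converges if the parts are scanned one at a time

We start with a single weight. The invariant interval below is from Chen et al. (2016), and corresponds to the overshoot bound of Hayes (2020).

**Proposition 1.** *Let $0<p<1$. After finitely many uses, a weight following (1) enters $(p-1,p]$ and stays there. From then on, $y=w+1-p\in(0,1]$ advances by $p$ modulo one, and the output is $\mathbf 1[y+p>1]$. The first $N$ outputs contain $pN+O(1)$ ones.*

*Proof.* Above the interval the weight decreases by $1-p$, and below it the weight increases by $p$. Neither step can jump over the interval. The update maps $(0,p]$ onto $(p-1,2p-1]$ and $(p-1,0]$ onto $(2p-1,p]$. Summing (1) gives the count. ∎

The next proof combines the two arguments of Chen et al. (2016): equidistribution within a part, and contraction between parts. For the rate we use a theorem of Beck (1994). For almost every $\alpha\in\mathbb R^d$, the number of points $\alpha,\dots,N\alpha\bmod1$ in an axis-parallel box differs from $N$ times its volume by $O((\log N)^d(\log\log N)^2)$, uniformly over boxes.

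**Proposition 2.** *Let $G$ be complete multipartite, with every part an arc. Record the configuration each time a given part has been updated. For almost every model and every initialization, the empirical distribution of $T$ records is within $O((\log T)^{s+1}/T)$ of $\pi$. If $G$ is complete, the error is $O(1/T)$ for every model.*

*Proof.* Fix a part $A$ and $z\in\{0,1\}^{V\setminus A}$. The weights $w_{i,z}$, $i\in A$, are used together. By Proposition 1, they eventually perform a rotation of the torus by $\alpha=(p_{i,z})_{i\in A}$. They output the pattern $x_A$ when the rotating point lies in a certain box. Since $A$ has no internal edges, the volume of this box is $\pi(x_A\mid z)$.

With the other coefficients fixed, $(\theta_{\{i\}})_{i\in A}\mapsto\alpha$ is a diffeomorphism onto $(0,1)^A$. By Fubini's theorem, for almost every model Beck's bound holds for all $A$ and $z$. A translated box on the torus is a union of at most $2^s$ boxes, so the bound holds from every starting point. Thus, if $z$ occurs $N_z\le T$ times, then $(x_A,z)$ occurs
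$$N_z\,\pi(x_A\mid z)+O((\log T)^{s+1}) \tag{2}$$
times.

List the parts in cyclic order as $A_1,\dots,A_r$, ending with the given part. Over $T$ passes, let $\nu_j$ be the empirical distribution just after $A_j$, and $\nu_0$ the one just before $A_1$. Let $Q_j$ be the Markov kernel that resamples $A_j$ from its conditional distribution, and put $e_T=(\log T)^{s+1}/T$. Then (2) gives $\|\nu_j-\nu_{j-1}Q_j\|_1=O(e_T)$, while $\|\nu_0-\nu_r\|_1\le2/T$.

The kernel $Q_1\cdots Q_r$ preserves $\pi$ and has positive entries, so it contracts distances between distributions by a factor $\gamma<1$. Therefore
$$\|\nu_r-\pi\|_1\le\gamma\|\nu_r-\pi\|_1+O(e_T).$$
If $G$ is complete, Proposition 1 gives (2) with error $O(1)$ for every model. ∎

This proves case 1. It also proves the claim about marginals in case 2, because moving the recording time changes a single-site frequency by $O(1/T)$. The exceptional models cannot be removed.

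**Proposition 3.** *In the setting of Proposition 2, if $G$ is not complete, then some marginal fails to converge to its true value for some model and initialization.*

*Proof.* Take distinct $a,c$ in one part and $v$ in another, and let $\pi(x)\propto2^{x_v(x_a+x_c)}$. Initialize so that the weights of $a$ and $c$ agree at the start of the first full pass through their part. Then $x_a=x_c$ at every later update of $v$, and Proposition 1 gives
$$P_T(x_v=1)=\tfrac12+\tfrac3{10}P_T(x_a=1)+o(1).$$
The true values $\pi(x_v=1)=9/13$ and $\pi(x_a=1)=8/13$ violate this relation. ∎

## 4 A bias shared by all periodic orbits survives perturbation

For rational $p$, a weight is a finite automaton. The *rotor* with probability $p=r/q\in[0,1]$, in lowest terms, has a state $k\in\{1,\dots,q\}$. When used, it outputs $x=\mathbf 1[k+r>q]$ and moves to $k+r-qx$. Its outputs have period $q$, with $r$ ones per period. If its *odds* $p/(1-p)$ equal an integer $\lambda$, it repeats the word $1^\lambda0$. If they equal $1/\lambda$, it repeats $0^\lambda1$.

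**Example 1.** The worked example of Hayes (2020) has $p=5/6$, so its signs repeat $111110$. Suppose two such rotors run side by side, and some transition requires both to output zero at once. Independent random draws would allow the transition once in 36 steps. Rotors that are out of phase never allow it.

We will build systems that are driven into such a schedule from every initial state. First we show that this suffices.

A *gadget* consists of a graph on a set $S$, a scan order, and two Ising polynomials $\varphi,\psi$ on this graph, with $e^\varphi$ rational-valued and $\min\psi=0$. As $K\to\infty$, the model proportional to $e^{\varphi-K\psi}$ tends to
$$\pi_\infty\propto e^\varphi\,\mathbf 1[\psi=0].$$
Its conditional probabilities also converge. If one value of a vertex gives a smaller $\psi$, the vertex is *forced* to that value. Otherwise it is *free*, with odds determined by $\varphi$.

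Replace every weight by the rotor with the limiting probability. A sweep is then a map on a finite set of states. By an *orbit* we always mean a periodic orbit of this map.

**Proposition 4.** *Suppose that $S\subseteq V$, with its induced graph and scan order, carries a gadget. Let $f:\{0,1\}^S\to\mathbb R$, evaluated at the ends of sweeps, have mean at most $\beta$ on every orbit. For each $\varepsilon>0$, there is a non-empty open set of models on $G$ with $|\pi(f)-\pi_\infty(f)|<\varepsilon$ and $\limsup_TP_T(f)\le\beta+\varepsilon$ for every initialization.*

*Proof.* Fix $\delta>0$, and consider the model proportional to $\exp(\varphi-K\psi-K\sum_{i\notin S}x_i)$. For large $K$, all models in a neighborhood of it satisfy the following:

- $|\pi(f)-\pi_\infty(f)|<\varepsilon$;
- $p_{i,z}<\delta$ for all $i\notin S$ and all $z$;
- if $i\in S$ and $z$ vanishes outside $S$, then $p_{i,z}$ is within $\delta$ of the corresponding rotor probability $r/q$.

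Consider a weight of the last kind, once it is in its invariant interval. With $y$ as in Proposition 1, put $k=\lceil qy\rceil$ and $\tau=qp_{i,z}-r$. Call a use a *slip* if $\lceil qy+\tau\rceil\ne\lceil qy\rceil$. At any other use, the output is
$$\mathbf 1[qy+\tau+r>q]=\mathbf 1[k+r>q],$$
and $k$ changes exactly as in the rotor. Each use advances $qy$ by $\tau$ modulo one, so $N$ uses contain at most $N|\tau|+1$ slips.

Call a sweep *bad* if it contains a slip, uses a weight outside its invariant interval, or has some $x_i=1$ with $i\notin S$ at any time. By Proposition 1, at most $C\delta T+O(1)$ of the first $T$ sweeps are bad. Here $C$ depends only on $n$ and the gadget.

Between bad sweeps, the variables in $S$ follow the rotor system. If this system has $M$ states, each such stretch consists of complete turns around one orbit and at most $M$ other sweeps. Hence
$$\limsup_TP_T(f)\le\beta+(M+1)\|f-\beta\|_\infty C\delta.$$
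Choose $\delta$ small enough. ∎

Four gadgets will cover case 3. The first half of the next proof is a standard fact about graphs.

**Proposition 5.** *In case 3, $G$ has one of the following induced subgraphs:*

- *a path on four vertices;*
- *a paw, that is, a triangle with a pendant edge;*
- *a square with edges $au,uc,cv,va$, scanned in the cyclic order $a,u,c,v$;*
- *a diamond, that is, the same square and cyclic order with the extra edge $uv$.*

*Proof.* If $G$ is not complete multipartite, non-adjacency is not transitive. So some vertex $a$ is at distance at least two from some edge $cd$. Moving $a$ along a shortest path, we may take the distance to be exactly two. The intermediate vertex is adjacent to one or both of $c,d$, which gives a path or a paw.

Otherwise some part is not an arc. Then there are $a,c$ in that part and $u,v$ outside it, in the cyclic order $a,u,c,v$. They induce a square or a diamond. ∎

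## 5 In case 3, a marginal can be almost entirely wrong

From now on a letter denotes both a vertex and its value. We call an edge *hard* if it appears in $\psi$. In the paw, the path and the square, $\psi$ is the sum of the products over the hard edges. Each product vanishes after one endpoint is updated and remains zero, so $\psi=0$ on every orbit.

We will use one rule repeatedly. Consider a vertex with integer odds $\lambda$ that is free only when all its neighbors are zero, and whose value one forces them to zero. After it outputs a one, it is free at its next update. So on an orbit, it can have value zero only if the last output of its rotor was zero. This gives:

**(R)** When such a vertex has value zero and is free at an update, its values in that update and the next $\lambda$ updates are $1^\lambda0$.

### The paw

**Proposition 6.** *Let the edges be $av,vc,cd,vd$, with $c$ updated before $d$ between consecutive updates of $v$. For a positive integer $B$, let*
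$$\psi=av+vc+cd,\qquad e^\varphi=2^aB^v.$$
*Then $\pi_\infty(v=1)=2B/(2B+9)$, but $v=0$ throughout every orbit.*

The assumption on the order can always be met by exchanging the names $c$ and $d$.

*Proof.* The formula follows by summing over $\{\psi=0\}$. Since $a$ is adjacent only to $v$, we can group the updates into rounds $a,c,d,v$. Rule (R) applies to $a$ with word $110$ and to $c$ with word $10$. The vertex $d$ is free when $c=0$, and has one alternating rotor for each value of $v$. The vertex $v$ is free when $a=c=0$, and has one rotor $1^B0$ for each value of $d$.

Suppose that $v=1$ somewhere on an orbit. Then a rotor of $v$ also outputs zero at some time, ending a round with $a=c=v=0$. At any such time, let $e$ be the last output of the rotor of $d$ for $v=0$. In the next three rounds $a=1,1,0$, and $(c,d)$ evolves as follows.

| starting $(d,e)$ | round 1 | round 2 | round 3 |
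|---|---|---|---|
| $(0,0)$ | $(1,0)$ | $(0,1)$ | $(0,0)$ |
| $(1,1)$ | $(0,0)$ | $(1,0)$ | $(0,1)$ |
| $(0,1)$ | $(1,0)$ | $(0,0)$ | $(1,0)$ |
| $(1,0)$ | $(0,1)$ | $(0,0)$ | $(1,0)$ |

In the last two rows, $(a,c,d)$ then repeats $(1,0,1),(1,0,0),(0,1,0)$ forever. So $v$ is never free again, which is a contradiction.

Hence $d=e$ whenever a rotor of $v$ outputs zero. By the first two rows, $v$ is next free three rounds later, with the same $e$. Since $e$ does not change while $v=1$, all zeros of $v$ at free updates come from the single rotor indexed by $d=e$.

However, the rotor of $d$ for $v=1$ is used on the orbit, so it sometimes outputs $1-e$. The other rotor of $v$ is used immediately afterwards. That rotor is therefore used infinitely often and must output a zero, a contradiction. ∎

### The diamond

**Proposition 7.** *On the diamond, for a positive integer $B$, let*
$$\psi=2a(u+v)+(v-u)(v-c),\qquad e^\varphi=2^{a+c}B^{uv}.$$
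*Then $\pi_\infty(u=1)=(3B+1)/(3B+12)$, but $u=0$ throughout every orbit.*

*Proof.* Both terms of $\psi$ are non-negative, and $a=1$ forces $u$ and $v$ to zero. So the first term vanishes from the first update of $a$ on. The second vanishes after an update of $c$, and $\psi$ never increases. Hence $\psi=0$ on orbits. On this set, $(u,v)=00,10,01,11$ have total weights $9,1,2,3B$, which gives the formula.

Rule (R) applies to $a$ with word $110$. The vertex $c$ is free when $u=v$, using a rotor $c_0$ or $c_1$ according to this common value. Both have odds 2. When $a=0$, there are four more rotors:

| rotor | $u_0$ | $u_1$ | $v_0$ | $v_1$ |
|---|---|---|---|---|
| used when | $c=v=0$ | $c=v=1$ | $u=0,\ c=1$ | $u=1,\ c=0$ |
| odds | $1$ | $B$ | $1$ | $B$ |

All other updates are forced. Skipping them, the rotor in use performs a walk on the path
$$\text{exit }u\ \overset{1}{\text{---}}\ u_0\ \overset{1}{\text{---}}\ v_1\ \overset{B}{\text{---}}\ c_1\ \overset{2B}{\text{---}}\ u_1\ \overset{2}{\text{---}}\ v_0\ \overset{2}{\text{---}}\ \text{exit }v.$$
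Output one moves the walk right from $u_0,v_1,c_1$ and left from $u_1,v_0$. Output zero does the opposite. The walk enters at $u_0$ when $a$ outputs zero with $c=0$, and at $v_0$ when $c_0$ outputs one with $a=0$. Exit $u$ is followed by a use of $c_0$, and exit $v$ by a free update of $a$.

Over one period of an orbit, let $E_u$ count entries at $u_0$, and let $X_u,X_v$ count exits. Each rotor completes a whole number of its own periods, so it divides its moves in proportion to the edge labels. Write the number of moves from a rotor along an edge as the label times $h(\text{rotor})$. Then $h(u_0)=X_u$ and $h(v_0)=X_v/2$. The net leftward flow on each inner edge is $X_u-E_u$. Summing the differences of $h$ gives
$$X_v-2X_u=3(1+1/B)(X_u-E_u). \tag{3}$$

When $a$ outputs zero, it has just been one for two rounds, so $c$ equals the last output of $c_0$. Define the *phase* at that time as the pair formed by the last and next outputs of $c_0$. Suppose $c_0$ is used $k$ times before $a$ is next free. Then the next phase is $k+2$ steps further along the loop $01\to11\to10\to01$. The possibilities are:

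| phase | entries at $u_0$ | exits | $k$ | next phase |
|---|---|---|---|---|
| $01$ | 1 | $v$ | 0 | $10$ |
| $01$ | 1 | $u,v$ | 1 | $01$ |
| $01$ | 1 | $u,u,v$ | 2 | $11$ |
| $01$ | 1 | $u,u,u$ | 3 | $01$ |
| $11$ | 0 | $v$ | 1 | $11$ |
| $11$ | 0 | $u$ | 2 | $10$ |
| $10$ | 0 | none | 1 | $10$ |

A phase that is left is never revisited, so the phase is constant on an orbit. If it is $01$, then $X_u\ge E_u$ and $X_v<2X_u$, contradicting (3). If it is $11$, then $X_u=E_u=0<X_v$, again contradicting (3). So it is $10$, and the walk is never entered. ∎

### The path

Here the relevant coincidences do not stop altogether, but they become far too rare.

**Proposition 8.** *On the path $a,b,c,d$, with any scan order and any integer $L\ge2$, there is a gadget with $\pi_\infty(b=1)\ge L/(L+2)$ in which $b=1$ has frequency at most $9/L$ on every orbit.*

*Proof.* Put $\lambda=L^2$, $k=2\lambda+2$, $\Lambda=k\lambda$, $P=8L\Lambda$ and $B=64L\Lambda$. Let
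$$\psi=ab+cd,\qquad e^\varphi=(P-\Lambda)^a\,\Lambda^b\,\lambda^c\,(P-\lambda-1)^d\,B^{bc}.$$
The configuration with $b=c=1$ has weight $B\Lambda\lambda=LP^2$. The others have total weight $P(P+1)-\Lambda\lambda<2P^2$. This gives the first claim.

In any scan, the updates of two adjacent vertices alternate. Working along the path, we can renumber each vertex's updates so that they form a run with the order $a,b,c,d$. This does not change frequencies, so we assume that order.

Apply (R) to $a$ and $d$. After outputting a one, each of $b,c$ is free in the next round. After outputting a zero, $b$ is next free $P-\Lambda+1$ rounds later, and $c$ is next free $P-\lambda$ rounds later. The rotors $b_0,b_1$, indexed by $c$, have odds $\Lambda,B\Lambda$. The rotors $c_0,c_1$, indexed by $b$, have odds $\lambda,B\lambda$.

A one from $b_1$ is followed by a use of $c_1$, and conversely. A *meeting* is such an alternating sequence, up to and including its first zero. The vertex that outputs the zero *closes* the meeting.

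*Meetings closed by $b$ are well separated.* Between two zeros of $b_1$ lie $B\Lambda\ge(k-1)(B\lambda+1)$ ones, each followed by a use of $c_1$. So at least $k-1$ meetings closed by $c$ lie in between. In particular, any $2k$ consecutive meetings include $k-1$ consecutive ones closed by $c$.

*Meetings closed by $c$ push the schedules apart.* At a meeting, let $\rho\in[0,\Lambda]$ be the number of ones that $b_0$ will output before its next zero. Suppose $c$ closes this meeting in round $0$. Then $b$ outputs zero in round $\rho+1$. The two vertices become free again in rounds
$$t_b=P-\Lambda+\rho+2,\qquad t_c=P-\lambda.$$
Let $t_0\in[t_c,P]$ be the round in which $c_0$ would next output zero if $b$ stayed at zero. There are three cases.

- If $t_b\le t_c$, the next meeting starts in round $t_c$. By then $b_0$ has output $t_c-t_b+1$ new ones, so the new value of $\rho$ is $\rho+\lambda+1$.
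- If $t_c<t_b\le t_0$, the next meeting starts in round $t_b$, with $\rho=\Lambda$.
- If $t_b>t_0$, no meeting occurs for at least $P^2/2$ rounds. We call this a *long gap*.

To check the last case, note that $0<t_b-t_0\le\lambda+2$. Until the next meeting, $b$ is free in the windows $t_b+j(P+1)+[0,\Lambda]$ for $j\ge0$, and $c$ in the windows $t_0+jP+[-\lambda,0]$ for $j\ge1$. Since $\Lambda+2\lambda+2<P/2$, window $j$ of $b$ lies strictly between $t_0+jP$ and $t_0+(j+1)P-\lambda$ for all $j\le P/2$. A meeting requires both vertices to be free in the same round.

If $\rho=\Lambda$, then $t_b=P+2$, so a long gap follows. Since $(k-2)(\lambda+1)=\Lambda$, at least one of any $k-1$ consecutive meetings closed by $c$ is followed by a long gap.

*Counting.* It follows that meetings have frequency at most $4k/P^2$ per round. Each contains at most $B\lambda+1\le2B\lambda$ ones of $b_1$. These ones have frequency at most $8B\Lambda/P^2=8/L$. The rotor $b_0$ outputs $\Lambda$ ones per zero, and each zero is followed by $P-\Lambda$ forced rounds. So its ones have frequency at most $\Lambda/P<1/L$. ∎

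### The square

**Proposition 9.** *On the square, let $m\equiv1\pmod5$ be sufficiently large, and let*
$$\psi=uc+cv+va,\qquad e^\varphi=\frac{4^{c+v}\,[m(m-1)(m+3)]^{au}}{(m-1)^a(m+3)^u}.$$
*Then $\pi_\infty(a=1)\ge m/(m+28)$, but $a=1$ has frequency at most $1/m$ on every orbit.*

*Proof.* The configuration with $a=u=1$ has weight $m$, and the other seven have weight at most 4 each. This gives the first claim.

Rule (R) applies to $c$ and $v$ with word $11110$. The vertex $a$ is free when $v=0$, with rotors $a_0,a_1$ indexed by $u$. The vertex $u$ is free when $c=0$, with rotors $u_0,u_1$ indexed by $a$. The rotors $a_0$ and $u_0$ output a single one in every $m$ and $m+4$ uses, respectively. We call these ones *$a$-events* and *$u$-events*. The odds of $a_1$ and $u_1$ are $m(m+3)$ and $m(m-1)$.

Define meetings of $a_1$ and $u_1$ as in Proposition 8. It is enough to show that no orbit contains a meeting, so suppose that one does.

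*Forbidden patterns.* Label a meeting $\xi=0$ if $a$ closes it, and $\xi=1$ if $u$ does. Between two zeros of $a_1$ there are at least $m(m+3)$ uses of $u_1$, and these include a zero. Between the first and last of three zeros of $u_1$ there are at least $2m(m-1)>m(m+3)$ uses of $a_1$, and these include a zero. Thus
$$\text{the sequence of labels contains neither }00\text{ nor }111. \tag{4}$$

*The schedule.* In the absence of events, $u_0$ and $a_0$ are used in a repeating loop of ten slots,
$$U,\ C_1,\dots,C_4,\ V_1,\dots,V_4,\ A.$$
Here $U$ and $A$ are uses of $u_0$ and $a_0$ with $c=v=0$. The $C$ slots are uses of $a_0$ while $c=1$, and the $V$ slots are uses of $u_0$ while $v=1$.

An event at $U$ forces $c=0$, so the four $C$ slots are skipped. An event at $C_4$ forces $v=0$, so the four $V$ slots are skipped. An event at $V_4$ or $A$ starts a meeting, after which a new loop begins at $U$ if $\xi=0$ and at $C_1$ if $\xi=1$. Events at other slots do not affect the schedule.

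In loop $\ell$, number the slots $C_1,\dots,C_4,A$ by $5\ell+1,\dots,5\ell+5$, and the slots $U,V_1,\dots,V_4$ by $5\ell,\dots,5\ell+4$. Let $I$ and $J$ be the slots at which the next $a$-event and $u$-event would occur if no more slots were skipped. With congruences modulo 5, events act as follows.

| event | condition | increment of $(I,J)$ |
|---|---|---|
| $a$ | $I\equiv1,2,3$ | $(m,0)$ |
| $a$ | $I\equiv4$ | $(m,4)$ |
| $a$ | $I\equiv0$ (meeting) | $(m,\xi)$ |
| $u$ | $J\equiv1,2,3$ | $(0,m+4)$ |
| $u$ | $J\equiv0$ | $(4,m+4)$ |
| $u$ | $J\equiv4$ (meeting) | $(1,m+4+\xi)$ |

*Events alternate for a long time.* The difference $\Delta=J-I$ is determined by the state, so it is periodic. It decreases at $a$-events and increases at $u$-events. The next event is an $a$-event if $\Delta\ge4$, and a $u$-event if $\Delta\le-6$. Considering the extreme values of $\Delta$ gives $-m-5\le\Delta\le m+7$.

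Hence, when $\Delta\bmod m$ lies in $W=[8,m-6]$, either $\Delta\in W$ or $\Delta\in W-m$. While the residue stays in $W$, each event reverses the sign of $\Delta$, so the two kinds of event alternate.

Each event advances $\Delta\bmod m$ by an amount between 0 and 4. The amount is positive at meetings with $\xi=1$, which occur by (4). So the residue winds around, and stays in $W$ for $m/4-O(1)$ consecutive events.

*Alternation ends in a trap.* In this stretch, let $(i,j)=(I,J)\bmod5$ just before an $a$-event. That event and the following $u$-event give:

| state | next state |
|---|---|
| $(i,0)$ with $i\in\{1,2,3\}$ | $(i,0)$ |
| $(i,j)$ with $i,j\in\{1,2,3\}$ | $(i+1,j)$ |
| $(i,4)$ with $i\in\{1,2,3\}$ | $(i+2,4+\xi)$ |
| $(4,0)$ | $(1,4+\xi)$ |
| $(4,1)$ | $(4,0)$ |
| $(4,j)$ with $j\in\{2,3,4\}$ | $(0,j-1)$ |
| $(0,j)$ with $j+\xi\equiv0$ | $(0,0)$ |
| $(0,j)$ with $j+\xi\in\{1,2,3\}$ | $(1,j+\xi)$ |
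| $(0,j)$ with $j+\xi=4$ | $(2,4+\xi')$ |

Here $\xi'$ is the label after $\xi$. The states in the first row are traps: the pair of events restores $\Delta$, its residue never moves, and no meeting ever occurs again. We claim that (4) sends every state to a trap within a number of steps that does not depend on $m$.

1. The state $(4,0)$ goes to $(1,0)$, or to $(1,4)$ with label $0$. In the latter case the next label is $1$, giving $(3,0)$.
2. A state with $i\ne0$ and $j\in\{1,2,3\}$ reaches $(4,j)$. If $j=1$, it continues to $(4,0)$. Otherwise it passes through $(0,j-1)$ to $(1,j-1+\xi)$. This circuit contains exactly one meeting, so $j$ decreases within three circuits. The states $(0,1)$ and $(0,2)$ also lead into this case.
3. The state $(0,0)$ reaches $(1,1)$ within two steps.
4. The state $(0,3)$ goes to $(1,3)$, to $(2,0)$, or to $(2,4)$ with last label $0$ and then to $(4,0)$. The state $(4,4)$ goes to $(0,3)$. The state $(0,4)$ goes to $(0,0)$ or $(2,0)$.
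5. Each of $(3,4)$, $(2,4)$ and $(1,4)$, taken in this order, goes to a state already covered.

For large $m$ the orbit therefore reaches a trap. This contradicts the recurrence of its meetings. ∎

In each of Propositions 6–9, one vertex equals one with probability arbitrarily close to 1, but with arbitrarily small frequency on every orbit. Apply Proposition 4 with $f$ equal to the value of that vertex. Together with Proposition 5, this proves case 3. Propositions 2 and 3 then give the last sentence of the theorem. The remaining claim in case 2 is proved in Appendix A.

## 6 Conclusion

Evenly spaced outputs let herded Gibbs match each conditional probability at rate $1/T$. On a connected graph that is not complete multipartite, the same spacing can keep the sampler away from nearly all of the probability mass. A different initialization, a longer burn-in or a small change of parameters does not repair this.

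The theorem classifies graphs and scan orders, and does not say which individual models on a sparse graph are sampled accurately. Our examples use strong interactions, so they are compatible with the good empirical results of Chen et al. (2016). We have not treated random scans, larger alphabets, or the joint distribution across different connected components.

## References

- F. Bach, S. Lacoste-Julien and G. Obozinski (2012). On the equivalence between herding and conditional gradient algorithms. *ICML*.
- J. Beck (1994). Probabilistic Diophantine approximation, I. Kronecker sequences. *Annals of Mathematics* 140.
- Y. Chen, L. Bornn, N. de Freitas, M. Eskelin, J. Fang and M. Welling (2016). Herded Gibbs sampling. *Journal of Machine Learning Research* 17(10), 1–29. Earlier version: arXiv:1301.4168.
- J. Hayes (2020). Unique properties of adversarially trained linear classifiers on Gaussian data. arXiv:2006.03873.
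- A. E. Holroyd and J. Propp (2010). Rotor walks and Markov chains. In *Algorithmic Probability and Combinatorics*, AMS.
- H. Suzuki (2015). Chaotic Boltzmann machines with two elements. arXiv:1501.07039.
- M. Welling (2009). Herding dynamical weights to learn. *ICML*.
- L. M. Wolf and M. Baum (2021). Continuous herded Gibbs sampling. arXiv:2106.06430.
- H. Yamashita and H. Suzuki (2019). Convergence analysis of herded-Gibbs-type sampling algorithms: effects of weight sharing. *Statistics and Computing* 29.

## Appendix A: A sweep that ends inside a part can bias the joint distribution

In case 2, take $a=1$, $c=n$, and any $b$ outside their part. These vertices induce a path scanned in the order $a,b,c$. By Proposition 4, the following result completes the theorem.

**Proposition 10.** *There is a gadget on this path for which*
$$f=\tfrac3{10}\mathbf 1[b=0]-\mathbf 1[(a,b,c)=(0,0,1)]$$
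*satisfies $\pi_\infty(f)>0$ but has negative mean on every orbit.*

*Proof.* Let $M$ be a large integer and $L=M^2$. All implied constants are absolute. Take $\psi=0$ and
$$e^{\varphi(a,0,c)}=\Big(\frac M{M+1}\Big)^a,\qquad e^{\varphi(a,1,c)}=L^{2a-1}(L^2+1)^c.$$
This is an Ising model on the path. Given $b=0$, the pair $(a,c)=01$ has probability $(M+1)/(4M+2)<3/10$. So $\pi_\infty(f)>0$.

Group the updates into rounds $c,a,b$. Call a round *low* if it starts with $b=0$, and *high* otherwise. Let $N$ be the number of low rounds in one period of an orbit, and let $(a_k,c_k)$ be the pair output in the $k$th low round.

The sequence $c_k$ alternates, and $a_k$ repeats $(10)^M0$. So more than $N/4$ of these pairs equal $00$. Exactly $N/2$ of them lie in *runs* of length $2M+1$ that alternate between $01$ and $10$. Among the high rounds, $a=0$ once in every $L^2+1$, and $c=0$ once in every $L^2+2$. Both vanish once in every $(L^2+1)(L^2+2)$.

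The rotors of $b$ indexed by $(a,c)=00,01,10,11$ have odds
$$1/L,\qquad L+1/L,\qquad(1+1/M)L,\qquad(1+1/M)(L^3+L).$$
The *type* of a zero of $b$ is the index of the rotor that outputs it.

*Spacing of the zeros.* Consider $\ell\le3L^3$ consecutive rounds containing $Z$ zeros of $b$, and hence at most $Z+1$ low rounds. Types $01$ and $10$ account for $O(1+Z/L)$ zeros, type $11$ for $O(1)$, and type $00$ for at most $Z/2+O(1)$. Hence $Z=O(1)$. So rotors $01$ and $10$ are each used $\ell/L^2+O(1)$ times, and rotor $11$ is used $\ell-O(L)$ times.

Consecutive zeros of a rotor with odds $\omega$ are $\omega+O(1)$ uses apart. Thus zeros of type $01$ are $L^3+O(L^2)$ rounds apart. For each of the types $10$ and $11$, the spacing is $(1+1/M)L^3+O(L^2)$, which is strictly larger.

Each gap between zeros of type $01$ therefore contains at most one zero of type $10$ and at most one of type $11$. Comparing frequencies, all but $O(N/M)$ of these gaps contain one of each. In other words, among zeros of type other than $00$, every third has type $01$, with $O(N/M)$ exceptions.

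The orbit has $O(NL^3)$ rounds. So the pair $00$ occurs in $O(N/L)$ high rounds, and rotor $00$ outputs $O(N/L)$ ones.

*Counting.* Let $\sigma_k$ be the type of the first zero of $b$ after $(a_k,c_k)$ is output. The sweep containing this zero ends with $c=1-c_k$. So it ends in $(0,0,1)$ exactly when $c_k=0$ and $\sigma_k\in\{00,01\}$.

The indices with $(a_k,c_k)=00$ supply at least $N/4-O(N/L)$ such sweeps. For indices in the runs, $\sigma_k=00$ can arise only from a high round, so it occurs $O(N/L)$ times. Cut the runs into groups of six consecutive indices, discarding $O(N/M)$ leftovers. All but $O(N/M)$ groups contain two indices with $\sigma_k=01$ that are three apart, and one of the two has $c_k=0$. This supplies another $N/12-O(N/M)$ sweeps.

Of the $N$ sweeps ending with $b=0$, at least $N/3-O(N/M)>3N/10$ therefore end in $(0,0,1)$. ∎
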